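# Sharp Constraint Thresholds in Physics Informed Regression: Collocation versus Variational Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed regression restricts a model with $d$ parameters to the affine variety cut out by $K$ residual constraints. Koshizuka and Sato proposed the dimension of this variety as the measure of generalization, for collocation and variational residuals alike. We show that for nonlinear equations the two kinds of residual can differ in risk by a factor $d/\log d$, and that the dimension does not detect this. We consider scalar polynomial differential equations of degree $\rho\ge2$ in the Fourier basis, with $n$ noisy observations. With Fourier variational residuals, the worst-case minimax risk stays at the unconstrained order $d/n$ for all $K\le(\rho-\varepsilon)d$. With collocation, any $(1+\varepsilon)d$ distinct points give risk $O(\log d/n)$, for every equation of any fixed order and degree. Both thresholds are sharp, and the logarithm is necessary. For the equation $ff'=v$, the separation occurs between two varieties of dimension at most two.

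## 1 Introduction

Physics-informed learning supplements observations with a differential equation (Raissi et al., 2019). The equation usually enters through finitely many residuals, which are evaluated at collocation points or integrated against trial functions. Koshizuka and Sato (2025) placed both choices in one framework. They bounded the risk of the constrained least squares estimator using the dimension $d_{\mathcal V}$ of the constraint variety and a topological constant $\beta$.

For nonlinear equations, however, their general estimate of $\log\beta$ is proportional to the number of parameters $d$. It therefore guarantees no gain over unconstrained regression, however many constraints are imposed. This leaves open how far the bound can be improved for the varieties that differential equations actually produce, and whether the answer is the same for both kinds of residual.

We answer both questions for scalar ordinary differential equations in the Fourier basis. Our lower bound embeds a large hypercube in a variational variety, using polynomials of equal modulus on the unit circle. It applies to the operator $ff'$, with which Koshizuka and Sato illustrate their framework. We then show that no comparable example exists for collocation once $K\ge(1+\varepsilon)d$. Beyond that point, all feasible functions, including spurious solutions, satisfy one auxiliary differential equation of bounded order.

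## 2 Related Work

Statistical gains from linear equations were established by Arnone et al. (2022) and Doumèche et al. (2024). Doumèche (2026) gives minimax rates under a bound on the full residual norm, with a lower bound that also covers some nonlinear operators. For finitely many nonlinear constraints, the closest result is that of Koshizuka and Sato (2025), which uses the covering bounds of Zhang and Kileel (2023). Langer (2026a,b) proves non-uniqueness for neural collocation and variational problems. Sontag (2002) shows that $2d+1$ generic measurements suffice to distinguish the responses of an analytic model with $d$ parameters. Our collocation bound allows arbitrary points and applies where uniqueness fails.

That bound builds on the hidden-derivative interpolation method of Brakensiek et al. (2026) for Reed–Solomon codes. We use their backward Taylor substitution and weighted monomial count. Jeronimo (2026) obtained list recovery up to capacity, the prime-field analogue of our case of order zero; see also Harsha et al. (2026). In list recovery, each function value lies in a finite list. Our extension allows a value and its derivatives to range over an arbitrary hypersurface. We also use the power series method of Kopparty (2015) and the Wronskian argument of Guruswami and Kopparty (2016). The polynomials in our variational lower bound are due to Huffman (1962). Our collocation lower bound adapts the classical pigeonhole argument for the Prouhet–Tarry–Escott problem; for list-size lower bounds in coding theory, see Justesen and Høholdt (2001) and Alrabiah et al. (2026).

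## 3 Minimax Risk Analysis

Section 3.1 fixes the model, Section 3.2 states the two thresholds, and Section 3.3 compares the residuals on a single operator. Throughout, $c,C>0$ are absolute constants that may change between occurrences.

### 3.1 Problem Setup

Let $\Omega=\mathbb R/2\pi\mathbb Z$ carry the normalized Lebesgue measure. For $N\ge1$, let $\boldsymbol\phi$ list the $d=2N+1$ functions $1,\sqrt2\cos jx,\sqrt2\sin jx$, $1\le j\le N$. Write $f_w=w^\top\boldsymbol\phi$, so that $\|f_w\|=\|w\|_2$. At fixed inputs $x_1,\dots,x_n$, with design matrix $\Phi$, we observe
$$\boldsymbol y=\Phi w^*+\boldsymbol\zeta,\qquad \boldsymbol\zeta\sim\mathcal N(0,\sigma^2I_n).$$

**Residual forms.** An operator $\mathscr D$ defines a variety $\mathcal V\subset\mathbb R^d$ in either of two ways.

- *Collocation:* $\mathscr D[f_w](\xi_k)=0$ at $K$ distinct points $\xi_k\in\Omega$.
- *Variational:* $\mathscr D[f_w]$ is orthogonal to the $K=2L+1$ trial functions $1,\cos jx,\sin jx$, $1\le j\le L$.

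**Estimator.** Put $\mathcal V_R=\{w\in\mathcal V:\|w\|_2\le R\}$, assumed nonempty. Physics-informed linear regression (PILR) returns a minimizer $\hat w$ of $\|\boldsymbol y-\Phi w\|_2$ over $\mathcal V_R$.

**Minimax risk.** With the infimum taken over all estimators, define
$$\mathfrak M=\inf_{\tilde w}\sup_{w^*\in\mathcal V_R}\mathbb E\|\tilde w-w^*\|_2^2,\qquad \mathfrak R=\sup_{w^*\in\mathcal V_R}\mathbb E\|\hat w-w^*\|_2^2.$$
Thus $\mathfrak M\le\mathfrak R$. We bound $\mathfrak M$ from below and $\mathfrak R$ from above.

### 3.2 Main Theorems

We first specify the equations and the design.

**Definition 3.1 (Type of an operator).** An operator has *type $(r,\rho)$* if
$$\mathscr D[f](x)=P\big(x;f(x),\dots,f^{(r)}(x)\big),$$
where each $P(x;\cdot)$ is a nonconstant real polynomial of degree at most $\rho$. It is *band-limited* if the coefficient of each monomial of degree $j$ is a trigonometric polynomial of degree at most $(\rho-j)N$.

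Constant-coefficient equations with a source of degree at most $\rho N$ are band-limited. The residual of a band-limited operator has degree at most $\rho N$. Hence
$$K_*=\rho(d-1)+1$$
constraints of either kind force it to vanish identically.

**Assumption 3.2 (Design).** For all $w$, $\ \frac12\|w\|_2^2\le\frac1n\|\Phi w\|_2^2\le2\|w\|_2^2$.

This holds, for example, for $n\ge d$ equispaced inputs. We assume it throughout.

**Theorem 3.3 (Variational residuals).** *Let $\rho\ge2$.*

*(a) If $K\le K_*-8\rho$, then for all $n,\sigma,R$ there is a band-limited operator of type $(1,\rho)$ with*
$$\mathfrak M\ge c\min\Big\{R^2,\ \frac{\sigma^2(K_*-K)}{\rho n}\Big\}.$$

*(b) For every band-limited operator of type $(r,\rho)$,*
$$\mathfrak R\le \frac{C\sigma^2}{n}\big((K_*-K)_++r+1\big)\log\big(\rho(r+1)d\big).$$

*Proof sketch.* Let $H$ have frequencies in $[N-m,N]$. A polynomial of degree $\rho$ in $f=H+\bar H$, with coefficients depending only on $|H|^2$, equals $H^\rho+\bar H^\rho$. Trial functions of frequency below $\rho(N-m)$ do not see it. Reflecting zeros of $H$ in the unit circle preserves $|H|$ and produces a hypercube of dimension $m/2$. For (b), the untested Fourier coefficients act as parameters of an exact differential equation. Appendix A gives the full proof.

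**Theorem 3.4 (Collocation residuals).**

*(a) Let $0<\varepsilon\le1$, $\delta=\varepsilon/4$ and*
$$h=\Big\lceil\big(30\rho(r+1)\delta^{-3}\big)^{1+1/\delta}\Big\rceil.$$
*For every operator of type $(r,\rho)$ and any $K\ge(1+\varepsilon)d$ distinct points,*
$$\mathfrak R\le \frac{C\sigma^2h\log(hd)}{n}.$$

*(b) If $d\ge C$ and $K\le d+c\sqrt{d/\log d}$, then for all $n,\sigma,R$ there are $K$ points and a band-limited operator $\mathscr D[f]=f^2-v$ with*
$$\mathfrak M\ge c\min\{R^2,\sigma^2d/n\}.$$

*Proof sketch.* For (a), we construct a differential polynomial of order at most $r+h$ that vanishes to high order at every collocation point, along every feasible function. Counting zeros shows that it vanishes identically along these functions. Its solutions lie in few rational families, each with $O(h)$ parameters. For (b), a pigeonhole argument gives exponentially many functions with the same absolute values at slightly perturbed equispaced points. Appendix B gives the full proof.

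**Proposition 3.5 (Necessity of the logarithm).** *For $\mathscr D[f]=ff'''-f'f''$ and any number of constraints of either kind, $\mathfrak M\ge c\min\{R^2,\sigma^2\log d/n\}$.*

**The two thresholds.** Fix $r\ge3$ and $\rho\ge2$. Let $d\to\infty$ with $K/d\to\kappa$ and $n\ge\sigma^2d/R^2$. The results above determine the order of the largest minimax risk over band-limited operators of type $(r,\rho)$ and, for collocation, over point sets.

| | $\kappa<1$ | $1<\kappa<\rho$ | $\kappa>\rho$ |
|---|---|---|---|
| Collocation | $\sigma^2d/n$ | $\sigma^2\log d/n$ | $\sigma^2\log d/n$ |
| Variational | $\sigma^2d/n$ | $\sigma^2d/n$ | $\sigma^2\log d/n$ |

**On the role of the equation.** The degree of the nonlinearity sets the variational threshold. For collocation it affects only the constant. That constant is also independent of the radius, the coefficients and the spacing of the points. Neither well-posedness of the equation nor stability of the estimator is assumed.

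### 3.3 Analysis on a Quadratic Operator

For $\rho=2$, one explicit equation gives the variational lower bound at every noise level.

**Proposition 3.6.** *Let $m$ be even with $2\le m<N$, let $R\ge3$, and let*
$$\mathscr D[f]=ff'-2m\sin mx.$$
*With $K\le4(N-m)-1$ variational constraints, $\mathfrak M\ge c\min\{1,\sigma^2m/n\}$.*

This permits a comparison on a common class of targets. Let $f^*$ be any function in the model with $\|f^*\|\le3$. The learner receives the noisy data and $K\sim\kappa d$ exact measurements of the source $v=f^*(f^*)'$, where $1<\kappa<2$.

If the measurements are values at any distinct points, Theorem 3.4 gives risk $O_\kappa(\sigma^2\log d/n)$, uniformly in $f^*$. If they are the lowest Fourier coefficients, apply Proposition 3.6 with $m\sim(2-\kappa)d/4$. All targets in that variety give the same measurements, so every estimator has worst-case risk $\Omega_\kappa(\min\{1,\sigma^2d/n\})$.

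## 4 On the Dimension of the Constraint Variety

We now show that a difference in dimension does not explain the separation. Here $d_{\mathcal V}$ is the real dimension of the whole variety. Both proofs are in Appendix C.

**Proposition 4.1.** *For an operator of type $(r,\rho)$ and any $K\ge d$ collocation points, $d_{\mathcal V}\le rK/(K-d+1)$.*

**Proposition 4.2.** *In Proposition 3.6, suppose $m\le N/6$ and $K=4(N-m)-1$. Then $d_{\mathcal V}=2$.*

Take $N$ divisible by $12$ and $m=N/6$, so that $K=10N/3-1\approx5d/3$. Every collocation variety of $ff'=v$ with this many constraints has dimension at most two and risk $O(\sigma^2\log d/n)$. The variational variety has dimension two, but its minimax risk is at least $c\sigma^2d/n$ for all $n\ge\sigma^2d$.

Consequently, no bound of the form $F(d_{\mathcal V})\,o(d)\,\sigma^2/n$ holds for both residual forms, whatever the function $F$ or the estimator. This is consistent with the theorem of Koshizuka and Sato, which contains further parameters. It rules out reading that theorem as a statement about dimension alone.

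## 5 Conclusion

In the worst case, reducing the risk from order $d/n$ to order $\log d/n$ takes about $d$ collocation constraints and about $\rho d$ Fourier variational constraints. These results concern scalar equations in one variable with exact constraints. The lower bounds use oscillatory targets, which the $\ell_2$-ball permits. The constant $h$ is large, and we have not determined the width of the collocation transition. For fixed $r$ and $\rho$, Theorem 3.4 places the surplus $K-d$ needed for risk $o(\sigma^2d/n)$ between orders $\sqrt{d/\log d}$ and $d\log\log d/\log d$. Closing this gap and treating partial differential equations remain open.

## A Proofs for Theorem 3.3 and Propositions 3.5 and 3.6

By Assumption 3.2, the Kullback–Leibler divergence between the data laws at $w$ and $w'$ is at most $n\|w-w'\|_2^2/\sigma^2$. We use two standard bounds (Tsybakov, 2009, Theorems 2.2, 2.5 and 2.12), with $\mathrm{Ham}$ denoting Hamming distance.

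- *Assouad.* Suppose $\mathcal V_R$ contains points $w_b$, $b\in\{\pm1\}^q$, with $\|w_b-w_{b'}\|_2^2\ge\alpha\,\mathrm{Ham}(b,b')$, and neighbors have divergence at most $1$. Then $\mathfrak M\ge c\alpha q$.
- *Fano.* Suppose $\mathcal V_R$ contains $Z\ge2$ points with pairwise squared distances at least $\alpha$ and pairwise divergences at most $(\log Z)/16$. Then $\mathfrak M\ge c\alpha$.

We write $z=e^{\mathrm ix}$ and $f_w(x)=z^{-N}p_w(z)$, where $\deg p_w<d$. Then
$$f_w^{(j)}(x)=z^{-N}\big(\mathrm i(z\partial_z-N)\big)^jp_w(z).\tag{1}$$
For $Q\in\mathbb C[z,y_0,\dots,y_s]$, write $Q[p]=Q(z,p,p',\dots,p^{(s)})\in\mathbb C[z]$.

**Proof of Theorem 3.3.**

**Step 1: Lower bound.** We have $N-L/\rho=(K_*-K)/(2\rho)\ge4$. Let $m$ be the largest even integer strictly below this number. Then
$$2\le m<N,\qquad \rho(N-m)>L,\qquad m\ge(K_*-K)/(4\rho).$$
Put $\lambda=R/3$ and $a^2=\min\{1/4,\ m\sigma^2/(40n\lambda^2)\}$, and take $H_b,f_b$ from Lemma A.1 below.

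Let $D_\rho$ be the Dickson polynomial, defined by $D_\rho(u+v,uv)=u^\rho+v^\rho$. It is a combination of the monomials $X^{\rho-2j}Y^j$ and is monic in $X$. The operator
$$\mathscr D[f]=\frac{\mathrm d}{\mathrm dx}D_\rho\big(f,\ \lambda^2(2\cosh a-2\cos mx)\big)$$
therefore has type $(1,\rho)$. It is band-limited because $jm\le2jN$. Moreover,
$$\mathscr D[\lambda f_b]=\lambda^\rho(H_b^\rho+\bar H_b^\rho)',$$
and all frequencies of this function have modulus at least $\rho(N-m)>L$. So the coefficient vector of each $\lambda f_b$ lies in $\mathcal V_R$. By (2), neighbors have divergence at most $40n\lambda^2a^2/(m\sigma^2)\le1$. Assouad's bound gives $\mathfrak M\ge c\lambda^2a^2$, which proves (a).

**Step 2: Upper bound.** By (1) and band-limitedness, $z^{\rho N}\mathscr D[f_w]=Q[p_w]$ for a polynomial $Q(z,y_0,\dots,y_r)$ that involves some $y_j$. Its degree is at most $\rho$ in $y$ and at most $2\rho N+\rho r$ in $z$. For $w\in\mathcal V$,
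$$Q[p_w]\in\operatorname{span}\{z^{\rho N+j}:L<|j|\le\rho N\}.$$
This space has dimension $(K_*-K)_+$. Lemma A.2 with $\Delta=\rho(r+1)$ proves (b). ∎

**Proof of Proposition 3.6.** The functions of Lemma A.1 satisfy
$$f_b^2=H_b^2+\bar H_b^2+4\cosh a-4\cos mx.$$
For every $a$, the function $f_bf_b'-2m\sin mx$ therefore has no frequency of modulus below $2(N-m)$. Apply Assouad's bound with $a^2=\min\{1/4,m\sigma^2/(40n)\}$. ∎

**Proof of Proposition 3.5.** The $2N$ functions $\pm\lambda\sqrt2\cos jx$, $1\le j\le N$, solve the equation exactly. Their squared distances lie in $[2\lambda^2,4\lambda^2]$. Apply Fano's bound with $\lambda^2=\min\{R^2,\sigma^2\log(2N)/(64n)\}$. ∎

**Lemma A.1 (A hypercube of equal modulus).** *Let $m$ be even, $2\le m<N$ and $0<a\le1/2$. There are complex trigonometric polynomials $H_b$, $b\in\{\pm1\}^{m/2}$, with frequencies in $[N-m,N]$ and $|H_b|^2=2\cosh a-2\cos mx$, such that $f_b=H_b+\bar H_b$ satisfies $\|f_b\|\le3$ and*
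$$\frac{4a^2}{m}\mathrm{Ham}(b,b')\le\|f_b-f_{b'}\|^2\le\frac{40a^2}{m}\mathrm{Ham}(b,b').\tag{2}$$

*Proof.* **Step 1: Construction.** Let $t=a/m$ and $\omega=e^{2\pi\mathrm i/m}$. For $s\in\{\pm1\}^m$, put
$$g_s(z)=\prod_{l=1}^m\big(e^{s_lt/2}z-e^{-s_lt/2}\omega^l\big).$$
On $|z|=1$, the modulus of each factor is independent of $s_l$. For $s=(1,\dots,1)$ the product is $e^{a/2}z^m-e^{-a/2}$. Hence $|g_s|^2=2\cosh a-2\cos mx$ for every $s$.

Set $H_b=z^{N-m}g_{(b,-b)}$. Since $m<N$, the frequencies of $H_b$ and $\bar H_b$ are disjoint. Thus $\|f_b\|^2=4\cosh a\le9$.

**Step 2: Values at the roots of unity.** Let $\tau=\tanh(t/2)$. At $z=\omega^j$, the factor with $l=j$ is $2s_j\omega^j\sinh(t/2)$. Each other factor is a number independent of $s$ times $1-\mathrm is_l\tau\cot(\pi(j-l)/m)$. Therefore
$$g_s(\omega^j)=\chi_j\,s_je^{-\mathrm i(As)_j},\qquad A_{jl}=\arctan\Big(\tau\cot\frac{\pi(j-l)}m\Big),\quad A_{jj}=0.$$
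Here $\chi_j$ is independent of $s$, and $|\chi_j|^2=2\cosh a-2\in[a^2,1.1a^2]$.

The circulant matrix with off-diagonal entries $\cot(\pi(j-l)/m)$ and zero diagonal has eigenvalues $0$ and $\mathrm i(m-2k)$, $1\le k<m$. Its norm is at most $m$. We also have $|\arctan u-u|\le|u|^3/3$, $\ \tau m\le a/2$, and $\cot(\pi k/m)\le m/(\pi k)$ for $1\le k\le m/2$. Bounding the circulant error matrix by its absolute row sum gives
$$\|A\|\le\tau m+\frac23\Big(\frac{\tau m}{\pi}\Big)^3\sum_{k\ge1}k^{-3}\le a\le\frac12.$$

**Step 3: Distances.** The map $u\mapsto e^{-\mathrm iu}$ is $1$-Lipschitz. So the distance between the vectors $(s_je^{-\mathrm i(As)_j})_j$ and $(s'_je^{-\mathrm i(As')_j})_j$ differs from $\|s-s'\|_2$ by at most $\|A(s-s')\|_2\le\frac12\|s-s'\|_2$.

For $s=(b,-b)$ and $s'=(b',-b')$, both $g_s$ and $g_{s'}$ are monic. Their difference has degree less than $m$, so discrete Parseval gives
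$$\|f_b-f_{b'}\|^2=\frac2m\sum_{j=1}^m|g_s(\omega^j)-g_{s'}(\omega^j)|^2.$$
Since $\|s-s'\|_2^2=8\,\mathrm{Ham}(b,b')$, (2) follows. ∎

**Lemma A.2 (Risk under an exact differential equation).** *Let $Q\in\mathbb C[z,y_0,\dots,y_s]$ involve some $y_j$ and have degree at most $\Delta$ in $y$ and at most $\Delta d$ in $z$, where $\Delta$ is a positive integer. Suppose $Q[p_w]$ lies in a fixed $q$-dimensional space of polynomials for all $w\in\mathcal V$. Then*
$$\mathfrak R\le C\sigma^2(s+q+1)\log(\Delta d)/n.$$

*Proof.* **Step 1: Rational families.** Put $Q_0=Q$, and obtain $Q_{i+1}$ by differentiating $Q_i$ in the highest $y_j$ it involves. After at most $\Delta$ steps we reach a nonzero element of $\mathbb C[z]$.

Given $p=p_w$, take the least $i\ge0$ with $Q_{i+1}[p]\ne0$. If $i\ge1$, put $F=Q_i$. If $i=0$, put $F=Q-\sum_{k\le q}\lambda_kb_k(z)$, where the $b_k$ are a basis of the given space. In either case $F[p]=0$ for some $\lambda\in\mathbb C^q$. Let $y_j$ be the highest $y$-variable in $F$, and put $S=\partial F/\partial y_j=Q_{i+1}$. The nonzero polynomial $S[p]$ has degree less than $2\Delta d$, so it is nonzero at some $z_0\in\{1,\dots,2\Delta d\}$.

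Define
$$X=\partial_z+\sum_{l<j}y_{l+1}\partial_{y_l},\qquad G_1=-XF,\qquad Y=SX+G_1\partial_{y_j}.$$
Differentiating $F[p]=0$ gives $S[p]\,p^{(j+1)}=G_1[p]$. Hence $(YG)[p]=S[p]\,(G[p])'$ for every polynomial $G(z,y_0,\dots,y_j,\lambda)$. By induction,
$$p^{(j+l)}=\frac{G_l[p]}{S[p]^{2l-1}},\qquad G_{l+1}=S\cdot YG_l-(2l-1)G_l\cdot YS.$$
Both $Y$ and multiplication by $S$ raise the degree in $(y,\lambda)$ by at most $\Delta-1$. So $G_l$ has degree at most $2l\Delta$ in these variables.

Taylor expansion at $z_0$ now expresses the coefficients of $p$ as rational functions of $p(z_0),\dots,p^{(j)}(z_0)$ and $\lambda$. With common denominator $S^{2d}$, all degrees are at most $3\Delta d$. There are at most $2\Delta^2d$ choices of $(i,z_0)$.

Separate real and imaginary parts, and multiply by the conjugate denominator. Then $\mathcal V$ is covered by at most $2\Delta^2d$ images of real rational maps. Each has at most $k=2(s+q+1)$ variables, degree at most $6\Delta d$, and a common denominator that is positive on its domain.

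**Step 2: A net of directions.** We may assume that $\mathcal V_R$ has more than one point. Fix $w^*\in\mathcal V_R$, and let $U$ be the set of unit vectors in the directions $\Phi(w-w^*)$, $w\in\mathcal V_R\setminus\{w^*\}$. Adding a scale variable covers $U$ by the same number of rational images, with $k+1$ variables and degree at most $7\Delta d$.

Choose orthonormal coordinates $u_1,\dots,u_d$ on the range of $\Phi$. The signs of $u_i-l/d$, for $i\le d$ and $|l|\le d$, locate a unit vector to within $d^{-1/2}$. On each rational image these are the signs of $d(2d+1)$ polynomials of degree at most $7\Delta d$.

By Warren's bound, $M$ real polynomials of degree at most $D$ in $k+1$ variables realize at most $(22DM)^{k+1}$ sign vectors, zeros included (Goldberg and Jerrum, 1995). Thus $U$ has a $d^{-1/2}$-net $U_0\subset U$ with $\log|U_0|\le Ck\log(\Delta d)$.

**Step 3: The risk.** Optimality of $\hat w$ gives $\|\Phi(\hat w-w^*)\|_2^2\le2\langle\boldsymbol\zeta,\Phi(\hat w-w^*)\rangle$. With $\Pi$ the orthogonal projection onto the range of $\Phi$,
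$$\|\Phi(\hat w-w^*)\|_2\le2\max_{u\in U_0}|\langle\boldsymbol\zeta,u\rangle|+2d^{-1/2}\|\Pi\boldsymbol\zeta\|_2.$$
The maximum has second moment at most $C\sigma^2\log(2|U_0|)$, and $\mathbb E\|\Pi\boldsymbol\zeta\|_2^2=\sigma^2d$. Assumption 3.2 finishes the proof. ∎

## B Proof for Theorem 3.4

### B.1 Upper Bound

Put $z_k=e^{\mathrm i\xi_k}$. By (1), the derivatives of $f_w$ at $\xi_k$ up to order $r$ are an invertible linear image of those of $p_w$ at $z_k$. The constraints therefore have the form
$$P_k\big(p(z_k),\dots,p^{(r)}(z_k)\big)=0,\qquad k=1,\dots,K,\tag{3}$$
where the $P_k$ are nonzero complex polynomials of degree at most $\rho$. Lemma B.1 gives $Q\ne0$ with $Q[p_w]=0$ on $\mathcal V$. Since $\mathcal V$ is nonempty, $Q$ involves some $y_j$. Apply Lemma A.2 with $s=r+h\le2h$, $q=0$ and $\Delta=2h^3$. This proves (a). ∎

**Lemma B.1 (Auxiliary equation).** *Let $\varepsilon,\delta,h$ be as in Theorem 3.4, and let $\mu=h^3$. Suppose $K\ge(1+\varepsilon)d$ and the $z_k$ are distinct. There is a nonzero $Q\in\mathbb C[z,y_0,\dots,y_{r+h}]$, of degree at most $2\mu$ in $y$ and at most $\mu d$ in $z$, such that $Q[p]=0$ for every $p$ of degree less than $d$ satisfying (3).*

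*Proof.* After discarding constraints, we may assume $(1+\varepsilon)d\le K\le2d$. Write $u_j=y_{r+j}$ for $1\le j\le h$. Put
$$\mathrm{wt}(\alpha)=\sum_{j=1}^hj\alpha_j,\qquad \ell=\sum_{j=1}^h\frac1j,\qquad W=\frac{(1+\delta)\mu h}{\ell},\qquad B=\lfloor\delta\mu\rfloor,$$
$$\Lambda=\{\alpha\in\mathbb Z_{\ge0}^h:\mathrm{wt}(\alpha)\le W,\ |\alpha|\le(1+2\delta)\mu\}.$$

**Step 1: The unknowns.** We seek $Q$ in the span of the monomials
$$z^i\,y_0^{\gamma_0}\cdots y_r^{\gamma_r}\,u^\alpha,\qquad 0\le i<\delta\mu d,\quad|\gamma|\le B,\quad\alpha\in\Lambda.$$
Any such $Q$ has the stated degrees. For $\deg p<d$ it satisfies
$$\deg Q[p]<\delta\mu d+(1+3\delta)\mu d\le\mu K.\tag{4}$$

The simplex $\{x\in\mathbb R_{\ge0}^h:\mathrm{wt}(x)\le W\}$ has volume $V_0=W^h/(h!)^2$. The mean of $\sum_jx_j$ over it is $W\ell/(h+1)\le(1+\delta)\mu$. By Markov's inequality, a fraction at least $\delta/(1+2\delta)\ge\delta/2$ of the simplex satisfies $\sum_jx_j\le(1+2\delta)\mu$. This part is covered by the cubes $\alpha+[0,1)^h$, $\alpha\in\Lambda$. Hence $|\Lambda|\ge\delta V_0/2$.

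With $n_B=\binom{B+r+1}{r+1}$, the number of unknown coefficients is therefore at least
$$\tfrac12\delta^2\mu d\,n_BV_0.\tag{5}$$

**Step 2: Conditions at one point.** Fix $k$, put $t=z-z_k$, and define
$$E_i=\sum_{l=0}^{r+h-i}\frac{(-t)^l}{l!}\,y_{i+l},\qquad0\le i\le r.$$
Taylor expansion about $z$ gives $E_i[p]\equiv p^{(i)}(z_k)\pmod{t^{h+1}}$. So (3) implies
$$P_k(E_0[p],\dots,E_r[p])\equiv0\pmod{t^{h+1}}.\tag{6}$$

The expressions $E_i$ are triangular in $y_0,\dots,y_r$, with unit diagonal. The coefficient of $u_j$ in each is divisible by $t^j$. Each of $y_0,\dots,y_r$ is therefore a $\mathbb C[t]$-linear combination of $E_0,\dots,E_r$ and the terms $t^ju_j$. Substituting gives
$$Q=\sum_{a,\alpha}t^au^\alpha\,Q_{a,\alpha}(E_0,\dots,E_r),$$
where $Q_{a,\alpha}$ depends linearly on $Q$ and has degree at most $B$. Only terms with $\mathrm{wt}(\alpha)\le W+a$ occur, because each new factor $u_j$ brings a factor $t^j$.

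We impose the linear conditions
$$P_k^{h^2}\ \text{ divides }\ Q_{a,\alpha}\qquad\text{for all }a<\mu\text{ and all }\alpha.\tag{7}$$
By (6) and $h^2(h+1)\ge\mu$, they imply that $t^\mu$ divides $Q[p]$ whenever $p$ satisfies (3).

**Step 3: Counting the conditions.** In $r+1$ variables, each degree up to $B$ has at most $\binom{B+r}{r}$ monomials. Among polynomials of degree at most $B$, the multiples of $P_k^{h^2}$ thus have codimension at most
$$\rho h^2\binom{B+r}{r}=\frac{\rho h^2(r+1)}{B+r+1}\,n_B\le\frac{\rho(r+1)}{\delta h}\,n_B.$$

The disjoint cubes $\alpha+[0,1)^h$ with $\mathrm{wt}(\alpha)\le W+\mu$ lie in the simplex $\mathrm{wt}(x)\le W+\mu+h^2$. So the number of pairs $(a,\alpha)$ occurring in (7) is at most
$$\mu V_0\Big(1+\frac{\mu+h^2}{W}\Big)^h\le\mu V_0\exp\Big(\frac{\ell(1+1/h)}{1+\delta}\Big)\le e^2\mu V_0\,h^{1/(1+\delta)}.$$
The last inequality uses $\ell\le1+\log h$ and $\ell\le h$.

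Multiply these two bounds, sum over the at most $2d$ points, and divide by (5). The ratio of conditions to unknowns is at most
$$4e^2\rho(r+1)\,\delta^{-3}h^{-\delta/(1+\delta)}\le4e^2/30<1.$$
Hence some $Q\ne0$ satisfies (7) at every point. For any $p$ of degree less than $d$ satisfying (3), the polynomial $Q[p]$ then has at least $\mu K$ zeros counted with multiplicity. By (4), $Q[p]=0$. ∎

### B.2 Lower Bound

Let $s=\lfloor c_0\sqrt{d/\log d}\rfloor$ for a small absolute constant $c_0$, and let $J=N+1+s$. Deleting points only enlarges $\mathcal V$, so it suffices to treat $K=2J=d+1+2s$.

**Step 1: The points.** Round the Chebyshev nodes $t_k^0=\cos((2k-1)\pi/(2J))$, $1\le k\le J$, toward zero to multiples $t_k$ of $J^{-6}$. The original gaps are at least $J^{-2}$, so the $t_k$ are distinct. We collocate at the $2J$ points $\pm\arccos t_k$.

Let $g$ be a real polynomial of degree less than $J$, and let $f(x)=g(\cos x)$. Gauss–Chebyshev quadrature gives $\|f\|^2=J^{-1}\sum_kg(t_k^0)^2$. Markov's inequality for derivatives gives $\max_{[-1,1]}|g'|\le J^2\|f\|_\infty\le J^2\sqrt{2J}\,\|f\|$. Hence
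$$\tfrac12\|f\|\le\Big(\frac1J\sum_kg(t_k)^2\Big)^{1/2}\le\tfrac32\|f\|.\tag{8}$$

Let $\lambda_k$ be proportional to $\prod_{l\ne k}(t_k-t_l)^{-1}$, normalized by $\max_k|\lambda_k|=1$. Before rounding, these products have moduli proportional to $\sin((2k-1)\pi/(2J))\in[1/J,1]$. Rounding changes each by a factor $1+O(J^{-3})$. So $|\lambda_k|\ge1/(2J)$ for large $J$, and we can choose $v_k\in[1,2]$ such that $c_k=2J\lambda_kv_k$ is an integer.

By Lagrange's formula, the interpolant $g_\tau$ of the values $\tau_kv_k$ at the $t_k$ has degree at most $J-1-s=N$ exactly when
$$\sum_k\tau_kc_kt_k^j=0,\qquad0\le j<s.\tag{9}$$

**Step 2: Many sign patterns.** On $\{0,1\}^J$, the $j$-th sum in (9) is a multiple of $J^{-6j}$ of modulus at most $4J^2$. The vector of sums thus takes at most $J^{Cs^2}$ values. By Cauchy–Schwarz, at least $4^JJ^{-Cs^2}$ ordered pairs $b,b'\in\{0,1\}^J$ give the same vector.

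The sum $b+b'$ takes at most $3^J$ values. For small $c_0$, one value is therefore shared by at least $(5/4)^J$ of these pairs. Their differences $\tau=b-b'$ are distinct, satisfy (9), and have the same absolute values $|\tau_k|$.

A Hamming ball of radius $J/50$ contains at most $e^{J/10}$ of these sign patterns. Greedy selection leaves at least $e^{J/10}$ patterns at pairwise distance at least $J/50$. By (8), the corresponding functions $f_\tau(x)=g_\tau(\cos x)$ have norm at most $4$ and pairwise distance at least $1/6$.

**Step 3: The equation.** Fix one selected pattern $\tau_0$, and put $v=\lambda^2f_{\tau_0}^2$ with $\lambda^2=c\min\{R^2,\sigma^2d/n\}$. The operator $f^2-v$ is band-limited, and every $\lambda f_\tau$ satisfies all $K$ constraints. For small $c$, Fano's bound gives $\mathfrak M\ge c\lambda^2$. This proves (b). ∎

## C Proofs for Propositions 4.1 and 4.2

**Proof of Proposition 4.1.** Let $k=d_{\mathcal V}$. The claim is immediate if $k\le r$, so assume $k>r$. The variety contains a smooth $k$-dimensional submanifold. Let $T$ be one of its tangent spaces, viewed as a space of trigonometric polynomials.

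At a collocation point $\xi$, the map $g\mapsto(g(\xi),\dots,g^{(r)}(\xi))$ does not send $T$ onto $\mathbb R^{r+1}$. Otherwise the submersion theorem would make $P(\xi;\cdot)$ vanish on an open set. Choose a basis of $T$ with vanishing orders $e_0<\dots<e_{k-1}$ at $\xi$. Then $e_r\ge r+1$, so the Wronskian of $T$ vanishes at $\xi$ to order $\sum_i(e_i-i)\ge k-r$.

The Wronskian is a nonzero trigonometric polynomial of degree at most $kN$. Counting its zeros gives $K(k-r)\le2kN=k(d-1)$, which is the claim. ∎

**Proof of Proposition 4.2.** Regard a feasible $f$ as a Laurent polynomial in $z$. The constraints say that
$$f^2=G_-+B+G_+,\qquad B=\gamma-4\cos mx,\qquad\gamma=\|f\|^2.$$
Here $G_+$ has exponents in $[2N-2m,2N]$, and $G_-=\bar G_+$ on the unit circle. We show that each fiber of the map $w\mapsto\gamma$ on $\mathcal V$ has dimension at most one. For a given $\gamma$, at most two functions have $G_+=0$. Suppose now that $G_+\ne0$.

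**Step 1: Separating the frequency bands.** Let $\theta=z\partial_z$ and $U_\pm=2G_\pm\theta f-f\theta G_\pm$. Then
$$fU_+=G_+\,\theta(B+G_-)-(B+G_-)\,\theta G_+.$$
If $f$ has top exponent $\nu$, then $G_+$ has top exponent $2\nu$. The identity shows that the exponents of $U_+$ are at most $\nu+m\le N+m$. By the definition of $U_+$, they are at least $N-2m$. Symmetrically, $U_-$ has exponents in $[-N-m,-N+2m]$.

Eliminating $\theta f$ gives
$$Tf=S_++S_-,\qquad T=G_+\theta G_--G_-\theta G_+,\quad S_+=-G_+U_-,\quad S_-=G_-U_+.$$
We have $T\ne0$ because $G_-/G_+$ is not constant. The exponents of $T$ lie in $[-2m,2m]$, and those of $S_\pm$ lie in $\pm[N-3m,N+2m]$.

**Step 2: Taking square roots.** Squaring gives
$$T^2(G_-+B+G_+)=S_-^2+2S_-S_++S_+^2.$$
The terms $T^2G_+$ and $S_+^2$ have exponents at least $2N-6m>5m$. All other terms have exponents at most $5m$. Hence $G_+=H^2$ with $H=S_+/T$.

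A rational function whose square is a Laurent polynomial is itself a Laurent polynomial. So $H$ has exponents in $[N-m,N]$, and likewise $S_-/T$ has exponents in $[-N,-N+m]$. Since $f=H+S_-/T$ is real on the circle, $f=H+\bar H$ and $B=2|H|^2$.

**Step 3: The dimension.** The polynomial $z^{m-N}H$ divides the nonzero polynomial $z^mB$. For a given $\gamma$, there are therefore finitely many choices of $H$ up to a constant of modulus one. Every fiber has dimension at most one, so $d_{\mathcal V}\le2$.

Conversely, take $H=e^{\mathrm i\varphi}z^{N-m}(e^{a/2}z^m-e^{-a/2})$ with $a>0$ and $\varphi\in\mathbb R/2\pi\mathbb Z$. The functions $H+\bar H$ are feasible and distinct. They form a two-parameter family, so $d_{\mathcal V}=2$. ∎
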